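# A Short Convergence Proof for the Interior Point Method for $L_{1/2}$-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhang, Li, Zeng, and Chen solved the $L_{1/2}$-regularized support vector machine by an interior point method and proved its global convergence. We give a shorter, self-contained proof for the same algorithm. When the Newton step is measured by the relative changes of the constraints, one explicit inequality gives both a well-defined iteration and its convergence. The Fritz John alternative follows from inspecting one pair of constraints. The proof also shows that the inner residuals are square summable and that every primal limit point of the outer iteration is a KKT point, even when the computed multipliers diverge.

## 1. Introduction

A linear classifier that uses few features is cheap to evaluate and easy to interpret. One way to train such a classifier is to put the penalty $\sum_s|w_s|^{1/2}$ into the support vector machine (SVM). Yao et al. [1] rewrote this non-Lipschitz model with a linear objective and quadratic constraints, and applied a primal-dual interior point method. Their main result is its global convergence, for a fixed barrier parameter [1, Theorem 5] and as the parameter tends to zero [1, Theorem 6]. Related reformulations appear in [2, 3].

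Three lines of earlier work bear on this result. The first concerns line search methods whose limit points are KKT or Fritz John points. It includes the method of Chen and Goldfarb [4] and that of Tian, Yang, and Meng [5], an earlier version of which was the model for [1].

The second treats the barrier as a general smooth function and establishes a descent estimate on a level set. Hinder and Ye [6] summarize this approach, and De Marchi and Themelis [7] develop it for proximal steps.

The third measures a step relative to the current constraint values. This idea and the accompanying estimate for the logarithm are classical in linear and convex programming [8, 9]. Hinder and Ye [6] and Hamad and Hinder [10] combine it with Taylor estimates to analyze other algorithms with nonlinear constraints.

We follow the third line. We also use the old observation that linearizing a reverse convex constraint gives an inner approximation of it [11, 12], and the usual summation of Armijo decreases [13, 14]. Our contribution has two parts. First, we observe that in the method of [1] the curvature of the constraints needs no estimate: in the Newton matrix it only changes some weights, and in the line search it has the favorable sign. Second, we locate exactly which multipliers can diverge, which makes the Fritz John statement immediate and strengthens it. No result from the literature is assumed in the proofs.

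Section 2 recalls the model. Section 3 states the algorithm and the theorems. Section 4 compares the proofs, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. The Smooth Reformulation of the $L_{1/2}$-SVM

### 2.1. The Model

Let $x_i\in\mathbb R^m$ and $y_i\in\{-1,1\}$, $i=1,\dots,n$, be two-class data, so that both labels occur. (Appendix C.3 covers data with only one label.) For $C>0$, the $L_{1/2}$-SVM is

$$\min\ \sum_{s=1}^m|w_s|^{1/2}+C\sum_{i=1}^n\xi_i\quad\text{s.t.}\quad p_i:=y_i(w^Tx_i+b)+\xi_i-1\ge0,\quad \xi_i\ge0. \tag{1}$$

Products and powers of vectors are taken componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. With $z=(w,\xi,t,b)$, the reformulation in [1] is

$$\min\ f(z):=e^Tt+Ce^T\xi\quad\text{s.t.}\quad g(z)\ge0, \tag{2}$$

where the $N=3m+2n$ components $g_i$ form five blocks,

$$g=(g^{(1)},\dots,g^{(5)})=(t^2-w,\ \ t^2+w,\ \ t,\ \ p,\ \ \xi). \tag{3}$$

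The first three blocks say that $t_s\ge|w_s|^{1/2}$, so minimizing over $t$ recovers (1). Note that $f$ is linear and every $g_i$ is convex. Other vectors in $\mathbb R^N$ are split into the same five blocks.

### 2.2. Optimality Conditions

The gradient of the Lagrangian, with rows corresponding to $w,\xi,t,b$, is

$$\nabla f-\sum_i\lambda_i\nabla g_i(z)=\begin{pmatrix}\lambda^{(1)}-\lambda^{(2)}-\sum_i y_i\lambda_i^{(4)}x_i\\ Ce-\lambda^{(4)}-\lambda^{(5)}\\ e-2t(\lambda^{(1)}+\lambda^{(2)})-\lambda^{(3)}\\ -y^T\lambda^{(4)}\end{pmatrix}. \tag{4}$$

For $\mu\ge0$, define the polynomial map

$$F_\mu(z,\lambda)=\Big(\nabla f-\sum_i\lambda_i\nabla g_i(z),\ \ \lambda\, g(z)-\mu e\Big). \tag{5}$$

The KKT conditions for (2), equivalent to [1, (13)], are

$$F_0(z,\lambda)=0,\qquad g(z)\ge0,\qquad\lambda\ge0. \tag{6}$$

A feasible $z$ is a *Fritz John point* if some nonzero $(\lambda_0,\lambda)\ge0$ satisfies $\lambda_0\nabla f=\sum_i\lambda_i\nabla g_i(z)$ and $\lambda\,g(z)=0$.

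## 3. The Interior Point Method

### 3.1. Barrier Function

For $\mu>0$ and $g(z)>0$, let

$$\Phi_\mu(z)=f(z)-\mu\sum_{i=1}^N\log g_i(z). \tag{7}$$

The first-order conditions for minimizing $\Phi_\mu$, as in [1, (15)], are

$$F_\mu(z,\lambda)=0,\qquad g(z)>0. \tag{8}$$

### 3.2. Newton Step

At a point with $g(z)>0$, associate with each direction $d$ its vector $r\in\mathbb R^N$ of *relative changes*:

$$r_i=a_i^Td,\qquad a_i=\nabla g_i(z)/g_i(z). \tag{9}$$

Since $F_\mu$ is affine in $\lambda$, the Newton equations at $(z,\lambda)$ for $d=\Delta z$ and $\hat\lambda=\lambda+\Delta\lambda$ are

$$F_\mu(z,\hat\lambda)=\big(Hd,\ -\lambda\,g(z)\,r\big),\qquad H=\sum_i\lambda_i\nabla^2g_i. \tag{10}$$

This is system (18) of [1]. Call $(z,\lambda)$ *admissible* if

$$g(z)>0,\qquad\lambda>0,\qquad\lambda^{(3)}\ge2t(\lambda^{(1)}+\lambda^{(2)}). \tag{11}$$

These are the requirements that [1] places on its iterates. The last one is its condition (26).

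### 3.3. The Algorithms and Their Convergence

Fix $\tau,\bar\beta,\beta\in(0,1)$, $l>0$, and $\gamma_1>1$. The analysis in [1] assumes $\tau<1/2$, which we do not need.

**Algorithm 1** (inner iteration; [1, Algorithm 2]).

*Step 0.* Take $\mu,\epsilon>0$ and an admissible pair $(z^0,\lambda^0)$. Put $\hat\lambda^0=\lambda^0$ and $k=0$.

*Step 1.* Stop if

$$\|F_\mu(z^k,\hat\lambda^k)\|<\epsilon\quad\text{and}\quad\hat\lambda^k\ge-\epsilon e. \tag{12}$$

*Step 2.* Solve (10) at $(z^k,\lambda^k)$ for $(d^k,\hat\lambda^{k+1})$. Put $z^{k+1}=z^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\bar\beta,\bar\beta^2,\dots\}$ such that

$$g(z^k+\alpha d^k)>0,\qquad\Phi_\mu(z^k+\alpha d^k)\le\Phi_\mu(z^k)+\tau\alpha\nabla\Phi_\mu(z^k)^Td^k. \tag{13}$$

*Step 3.* Let $\bar\lambda_i$ be the projection of $\hat\lambda_i^{k+1}$ onto the interval

$$\big[\min\{l,\ \mu/g_i(z^k)\},\ \ \gamma_1\mu/g_i(z^k)\big], \tag{14}$$

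and compute

$$\rho=\max_{1\le s\le m}\ 2t_s^{k+1}\big(\bar\lambda_s^{(1)}+\bar\lambda_s^{(2)}\big)/\bar\lambda_s^{(3)}. \tag{15}$$

If $\rho\le1$, put $\lambda^{k+1}=\bar\lambda$. Otherwise choose $0<\gamma_2<1\le\gamma_3$ with $\gamma_3/\gamma_2=\rho$, and obtain $\lambda^{k+1}$ from $\bar\lambda$ by multiplying blocks 1 and 2 by $\gamma_2$ and block 3 by $\gamma_3$. Increase $k$ by one and return to Step 1.

The analysis rests on the following estimate, proved in Appendix B.

**Lemma 2.** *From an admissible pair $(z,\lambda)$, Steps 2 and 3 are well defined and produce an admissible pair $(z^+,\lambda^+)$. Let $0<\kappa\le\frac12\min_i\lambda_ig_i(z)$ and $h=\mu/((1-\tau)\kappa)$. Then the relative changes $r$ of the Newton direction satisfy*

$$\Phi_\mu(z)-\Phi_\mu(z^+)\ \ge\ \tau\bar\beta\kappa\,\frac{\|r\|^2}{1+h+\|r\|}. \tag{16}$$

**Algorithm 3** (outer iteration; [1, Algorithm 4] with its termination test removed).

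*Step 0.* Take $\mu_0,\epsilon_0>0$ and an admissible pair $(z^0,\lambda^0)$. Put $\hat\lambda^0=\lambda^0$ and $j=0$.

*Step 1.* Run Algorithm 1 from $(z^j,\lambda^j)$ with $\mu=\beta^j\mu_0$ and $\epsilon=\beta^j\epsilon_0$. Call its last iterate $(z^{j+1},\lambda^{j+1},\hat\lambda^{j+1})$. Increase $j$ by one and repeat.

These descriptions make three conventions of [1] explicit. The starting pair is admissible. Trial points outside the domain of $\Phi_\mu$ are rejected. The test (12) is applied to $\hat\lambda$, as in the proof of [1, Theorem 6].

The next two theorems contain Theorems 5 and 6 of [1], respectively. They are proved in Appendix C.

**Theorem 4.** *If Algorithm 1 is run without its stopping test, then $\{(z^k,\hat\lambda^k)\}$ is bounded and each of its limit points satisfies (8). Moreover,*

$$\sum_k\|F_\mu(z^k,\hat\lambda^k)\|^2<\infty,$$

*and for each $\epsilon>0$ the test (12) holds for all large $k$.*

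In particular, every call in Algorithm 3 terminates.

**Theorem 5.** *The sequence generated by Algorithm 3 has the following properties.*

(i) *Each limit point of $\{(z^j,\hat\lambda^j)\}$ satisfies (6).*

(ii) *If $z^j\to z^*$ along a subsequence on which $\hat\lambda^j$ is unbounded, then $z^*$ is a Fritz John point of (2).*

(iii) *Each limit point of $\{z^j\}$ satisfies (6) with some multiplier.*

## 4. Comparison with Earlier Proofs

The only earlier proof for this algorithm that we know is the one in [1]. The shortest alternative we know adapts the general theory of descent methods [14] by the level set argument described in [6]. The table shows what each proof uses.

| Task | Proof in [1] | General descent theory | Present proof |
|---|---|---|---|
| Solve the Newton system | Expansion of a form with sixteen blocks | Must be checked separately | Weighted sum of squares (B.3) |
| Control the directions | Subsequences and a limiting matrix (Lemma C.2) | Uniform eigenvalue bounds | Identity (A.1) |
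| Keep steps feasible and long enough | Nested subsequences and a line search at the limit (Lemma C.3) | A margin around the level set and a smoothness estimate for $\Phi_\mu$ there | One explicit threshold (B.4) |
| Treat unbounded multipliers | Normalization and a further subsequence | Not covered | Two opposite gradients |

All three proofs need bounds on the constraint values and the safeguarded multipliers. We prove these in full. This includes the upper bound on $g$ over level sets of $\Phi_\mu$, which [1, Lemma C.1] uses tacitly.

The main saving is that Lemma 2 does two jobs. In [1], one argument shows that the line search ends, and Lemmas C.2 and C.3 then show that the directions tend to zero. Here the first argument already yields (16), which only has to be summed. We use no Hessian or Lipschitz constant of $\Phi_\mu$ and no limits of matrices, and the proof of Theorem 4 extracts no subsequences.

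## 5. Conclusions

The convergence of the $L_{1/2}$-SVM interior point method follows from one decrease inequality and the form of the rows of (4). As in [1], the conclusions are first-order conditions and do not assert local minimality. Our constants depend on $\mu$, and we do not claim bounds polynomial in $1/\mu$ like those proved for other methods in [6, 10].

## Appendix

## A. Two Properties of the Constraints

**Lemma A.1.** *There are a constant matrix $L$ and a constant vector $v$ such that $z=Lg(z)+v$ for all $z$. If $g(z)>0$, then every direction $d$ and its relative changes $r$ satisfy*

$$d=L\big(g(z)\,r\big), \tag{A.1}$$

$$\|r^{(3)}\|^2\le\tfrac12\|r\|^2. \tag{A.2}$$

*Proof.* We recover $z$ affinely from $g$ by

$$w=\tfrac12(g^{(2)}-g^{(1)}),\quad\xi=g^{(5)},\quad t=g^{(3)},\quad b=y_1(g_1^{(4)}-\xi_1+1)-w^Tx_1.$$

Differentiating along $d$ gives (A.1).

The logarithmic derivative of $2t_s^2=g_s^{(1)}+g_s^{(2)}$ along $d$ shows that $2r_s^{(3)}$ is a convex combination of $r_s^{(1)}$ and $r_s^{(2)}$. Hence $\|r^{(3)}\|^2\le\|r^{(1)}\|^2+\|r^{(2)}\|^2$, which implies (A.2). ∎

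**Lemma A.2.** *On each level set $\{z:g(z)>0,\ \Phi_\mu(z)\le M\}$, all the values $g_i(z)$ lie in one compact subinterval of $(0,\infty)$, and $\Phi_\mu$ is bounded below.*

*Proof.* At a feasible point, $0\le t_s\le f$, $|w_s|\le f^2$, and $0\le\xi_i\le f/C$. The inequalities $y_ib\ge1-\xi_i-y_iw^Tx_i$, for one sample of each label, bound $|b|$ by a constant times $(1+f)^2$. So for some constant $A$,

$$g_i(z)\le A(1+f(z))^2\qquad(1\le i\le N). \tag{A.3}$$

On the level set we therefore have $f-\mu N\log\big(A(1+f)^2\big)\le M$. This bounds $f$, and hence $g_i\le G$ for some constant $G$. Since $f\ge0$, it follows that

$$\Phi_\mu\ge-\mu N\log G,\qquad-\mu\log g_i\le M+\mu(N-1)\log G.$$

The second inequality keeps $g_i$ away from zero. ∎

## B. Proof of Lemma 2

*The direction.* Write $g_i=g_i(z)$. The second half of (10) says

$$\hat\lambda_i=\mu/g_i-\lambda_ir_i. \tag{B.1}$$

Since $\nabla\Phi_\mu=\nabla f-\mu\sum_ia_i$, the first half becomes $\nabla\Phi_\mu+\sum_i\lambda_ig_ia_ia_i^Td=Hd$.

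The only nonzero entries of $H$ are $2(\lambda_s^{(1)}+\lambda_s^{(2)})$, in the diagonal position of $t_s$. The vector $a_s^{(3)}$ is $1/t_s$ times the unit vector in that position. Thus (10) is equivalent to (B.1) together with

$$Sd=-\nabla\Phi_\mu,\qquad S=\sum_i\omega_ia_ia_i^T, \tag{B.2}$$

where $\omega_i=\lambda_ig_i\ge2\kappa$ outside block 3 and, by (11),

$$\omega_s^{(3)}=t_s\big(\lambda_s^{(3)}-2t_s(\lambda_s^{(1)}+\lambda_s^{(2)})\big)\ge0.$$

For every direction $d$, (A.2) now gives

$$d^TSd=\sum_i\omega_ir_i^2\ge2\kappa\big(\|r\|^2-\|r^{(3)}\|^2\big)\ge\kappa\|r\|^2. \tag{B.3}$$

By (A.1), $r=0$ forces $d=0$. So $S$ is positive definite and (10) has a unique solution. For this solution put $Q=-\nabla\Phi_\mu^Td=d^TSd\ge\kappa\|r\|^2$.

*The step length.* Suppose that

$$0<\alpha\le\frac1{h+\|r\|}. \tag{B.4}$$

Then $1+\alpha r_i\ge\alpha h$, and convexity of $g_i$ gives $g_i(z+\alpha d)\ge g_i\,(1+\alpha r_i)>0$. Applying $\log u\le u-1$, we obtain

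$$\log\frac{g_i}{g_i(z+\alpha d)}\le\frac1{1+\alpha r_i}-1=-\alpha r_i+\frac{\alpha^2r_i^2}{1+\alpha r_i}\le-\alpha r_i+\frac{\alpha r_i^2}{h}.$$

Multiply by $\mu$, sum over $i$, and add $f(z+\alpha d)-f(z)=\alpha\nabla f^Td$. Since $\mu/h=(1-\tau)\kappa$,

$$\Phi_\mu(z+\alpha d)-\Phi_\mu(z)\le-\alpha Q+\alpha(1-\tau)\kappa\|r\|^2\le-\tau\alpha Q.$$

So every $\alpha$ in (B.4) satisfies (13). The accepted step is therefore at least

$$\min\Big\{1,\ \frac{\bar\beta}{h+\|r\|}\Big\}\ge\frac{\bar\beta}{1+h+\|r\|}.$$

Inserting this and $Q\ge\kappa\|r\|^2$ into (13) gives (16). Finally, the three conditions (11) hold for the new pair by (13), (14), and the rescaling after (15), respectively. ∎

## C. Convergence Analysis

### C.1. Proof of Theorem 4

By Lemma 2, $\Phi_\mu(z^k)$ is nonincreasing. By Lemma A.2, it is bounded below, and the values $g_i(z^k)$, which include the $t_s^k$, are bounded above and away from zero. The same two-sided bounds then hold for $\bar\lambda$ by (14), and for $\rho$ by (15). They hold for $\lambda^k$ too, because any rescaling factors $\gamma_2,\gamma_3$ lie in $[1/\rho,\rho]$.

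One value of $\kappa$ therefore serves for all $k$, and summing (16) gives

$$\sum_k\frac{\|r^k\|^2}{1+h+\|r^k\|}<\infty.$$

Since $u^2/(1+h+u)$ is strictly increasing for $u\ge0$, we get $r^k\to0$, and then $\sum_k\|r^k\|^2<\infty$.

By Lemma A.1, $z^k$ is bounded and $d^k=O(\|r^k\|)$. By (B.1), $\hat\lambda^{k+1}$ is bounded, and it is positive for large $k$. Equation (10) gives $F_\mu(z^k,\hat\lambda^{k+1})=O(\|r^k\|)$. As $F_\mu$ is a polynomial map with bounded arguments and $\|z^{k+1}-z^k\|\le\|d^k\|$, also

$$F_\mu(z^{k+1},\hat\lambda^{k+1})=O(\|r^k\|).$$

Hence the residuals are square summable, and (12) holds for large $k$. By continuity and the positive lower bound on $g(z^k)$, every limit point satisfies (8). ∎

### C.2. Proof of Theorem 5

(i) The barrier parameters and tolerances tend to zero, so strict feasibility and (12) give

$$g(z^j)>0,\qquad F_0(z^j,\hat\lambda^j)\to0,\qquad\liminf_j\hat\lambda_i^j\ge0\quad(1\le i\le N). \tag{C.1}$$

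By continuity, each limit point of any sequence with these properties satisfies (6).

For (ii) and (iii), restrict attention to a subsequence with $z^j\to z^*$, and let $Z=\{s:t_s^*=0\}$. The multipliers are bounded below and the rows of (4) tend to zero. So the $\xi$ row bounds $\hat\lambda^{(4)}$ and $\hat\lambda^{(5)}$, and the $t$ row bounds the triple $(\hat\lambda_s^{(1)},\hat\lambda_s^{(2)},\hat\lambda_s^{(3)})$ for each $s\notin Z$. Only the triples with $s\in Z$ can be unbounded.

(ii) If the multipliers are unbounded, there is thus some $s\in Z$, and feasibility gives $w_s^*=t_s^*=0$. The constraints $t_s^2-w_s$ and $t_s^2+w_s$ then vanish at $z^*$ and have opposite gradients there. Give these two the multiplier 1, and set all other multipliers, including $\lambda_0$, to 0. This verifies the Fritz John conditions.

(iii) The $w$ row of (4) bounds $u_s=\hat\lambda_s^{(1)}-\hat\lambda_s^{(2)}$. For each $s\in Z$, replace the triple by

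$$\big(\max\{u_s,0\},\ \max\{-u_s,0\},\ 1\big).$$

The $w$, $\xi$, and $b$ rows are unchanged. Entry $s$ of the $t$ row becomes $-2t_s|u_s|$, which tends to zero. The three corresponding products $\lambda_ig_i$ also tend to zero, since these $g_i$ do. So (C.1) still holds, now with bounded multipliers. Any limit point of these multipliers satisfies (6) together with $z^*$. ∎

### C.3. Data with Only One Label

This case lies outside the two-class setting, but Theorems 5 and 6 of [1] remain true in it. Lemma 2 and Appendix C.2 do not use both labels. The inner statement holds vacuously, because $\{z^k\}$ has no limit point.

To see this, suppose that $z^k$ is bounded on an infinite set $K$ of positive indices. Then the monotone sequence $\Phi_\mu(z^k)$ is bounded below. The $b$ row of (10) gives $\sum_i\hat\lambda_i^{(4)}=0$. By (B.1), at every step some $i$ therefore satisfies

$$\lambda_i^{(4)}p_i\,r_i^{(4)}\ge\mu. \tag{C.2}$$

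In particular, $0<p_i(z^{k-1})<p_i(z^k)$ for some $i$. For $k\in K$, this bounds $|b^{k-1}|$ by a constant times $(1+f(z^{k-1}))^2$, which was the only use of two labels in Lemma A.2.

Thus the bounds of that lemma hold at $z^{k-1}$ and $z^k$ for $k\in K$. As in Appendix C.1, $\lambda^k$ is then bounded above and away from zero on $K$, and (16) gives $r^k\to0$ along $K$. This contradicts (C.2). ∎

## References

[1] L. Yao, X. Zhang, D.-H. Li, F. Zeng, and H. Chen, "An interior point method for $L_{1/2}$-SVM and application to feature selection in classification," *Journal of Applied Mathematics*, vol. 2014, Article ID 942520, 2014.

[2] D.-H. Li, L. Wu, Z. Sun, and X.-J. Zhang, "A constrained optimization reformulation and a feasible descent direction method for $L_{1/2}$ regularization," *Computational Optimization and Applications*, vol. 59, pp. 263–284, 2014.

[3] L. Yao, F. Zeng, D.-H. Li, and Z.-G. Chen, "Sparse support vector machine with $L_p$ penalty for feature selection," *Journal of Computer Science and Technology*, vol. 32, no. 1, pp. 68–77, 2017.

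[4] L. Chen and D. Goldfarb, "Interior-point $\ell_2$-penalty methods for nonlinear programming with strong global convergence properties," *Mathematical Programming*, vol. 108, pp. 1–36, 2006.

[5] B. Tian, X. Yang, and K. Meng, "An interior-point $\ell_{1/2}$-penalty method for inequality constrained nonlinear optimization," *Journal of Industrial and Management Optimization*, vol. 12, no. 3, pp. 949–973, 2016.

[6] O. Hinder and Y. Ye, "Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints," arXiv:1807.00404.

[7] A. De Marchi and A. Themelis, "An interior proximal gradient method for nonconvex optimization," arXiv:2208.00799.

[8] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, pp. 373–395, 1984.

[9] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

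[10] F. Hamad and O. Hinder, "An adaptive interior-point method with backtracking line search for convex constrained optimization," arXiv:2607.12318, 2026.

[11] J. B. Rosen, "Iterative solution of nonlinear optimal control problems," *SIAM Journal on Control*, vol. 4, pp. 223–244, 1966.

[12] R. Meyer, "The validity of a family of optimization methods," *SIAM Journal on Control*, vol. 8, pp. 41–54, 1970.

[13] L. Armijo, "Minimization of functions having Lipschitz continuous first partial derivatives," *Pacific Journal of Mathematics*, vol. 16, pp. 1–3, 1966.

[14] D. P. Bertsekas, *Nonlinear Programming*, 2nd edition, Athena Scientific, 1999, Section 1.2.
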